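# A Tight Exponential Lower Bound for Pure Dynamic Programming, and a Quadratic Algorithm, for Single-Source Concave Cost Flows in Uncapacitated Networks with Two Vertices per Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncapacitated single-source concave cost flows in the network with $p$ layers of two vertices, on which Burkard, Dollani and Thach ran their largest tests. For fixed charge costs and generic demands, every pure dynamic program, that is, every recursion in $\min$ and $+$ whose form does not depend on the costs, needs at least $2^{p-2}-1$ minimizations. Their exact recursion meets this bound up to a constant factor. Nevertheless, the problem can be solved for arbitrary concave costs with $O(p^2)$ operations and cost evaluations, and this order is optimal when costs are given by an oracle. For integer demands, their linear approximation method is shown to need only polynomially many iterations. If a third vertex per layer or arcs skipping a layer are admitted, the problem is NP-hard for fixed charges and needs exponentially many evaluations for general concave costs.

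**Key words:** Layered networks, Concave costs, Dynamic programming, Tropical circuits, Lower bounds, Linear approximation

## 1. Introduction

Let $G=(V,E)$ be an acyclic network with vertices $v_0,\dots,v_n$, in which arcs lead to larger indices and only $v_0$ has no entering arc. Each vertex $v\ne v_0$ has a demand $q(v)\ge0$, and $Q$ is the sum of the demands. A flow is a vector $x\in\mathbb R_+^E$ whose inflow exceeds its outflow by $q(v)$ at each $v\ne v_0$. Every arc has a concave cost function $f_e:\mathbb R_+\to\mathbb R_+$ with $f_e(0)=0$. Such a function is nondecreasing. We speak of *fixed charge costs* if $f_e(x)=\alpha_ex+\beta_e$ for $x>0$, with $\alpha_e,\beta_e\ge0$. The problem is:

(P) Determine a flow $x$ for which $\sum_{e\in E}f_e(x(e))$ is minimum.

A *tree* $T$ selects one entering arc, and thereby a parent, for every $v\ne v_0$. It carries a unique flow $x^T$, and one of these flows is optimal [17]. As in [1], an arithmetic operation, a comparison or an evaluation of some $f_e$ counts as one step.

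Problem (P) is NP-hard, see [6]. Polynomial algorithms are known for lot sizing [16, 17], for planar networks with the source and sinks on few faces [4], for grids with a fixed number of rows [1, 7], and for a fixed number of nonlinear arcs [15].

Burkard, Dollani and Thach [3] gave an exact recursion for (P) and a method which replaces its value functions by successive linear approximations. Their proof of finite convergence rests on the finiteness of the set of trees. The method did best on the following network $N_p$. It has $n=2p$ and layers $\{a_i,b_i\}=\{v_{2i-1},v_{2i}\}$ for $1\le i\le p$. The source is joined to $a_1$ and $b_1$, and all four arcs lead from each layer to the next. To our knowledge the complexity of (P) on $N_p$ has not been determined.

In this paper we establish how far this approach can be improved on $N_p$. For generic demands, no pure dynamic program improves on the exponential size of the exact recursion by more than a constant factor, even for fixed charge costs. On acyclic networks the recursions of [1, 4, 7, 16, 17] are all pure. However, one comparison of arc costs per state reduces the work to $O(n^2)$, which is optimal for general concave costs. The same comparison yields a polynomial iteration bound for the linear approximation method when the demands are integers.

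Superpolynomial lower bounds for pure dynamic programming on polynomially solvable problems are known for arborescences and spanning trees in complete graphs, see Jerrum and Snir [8] and Jukna and Seiwert [10]. The bounds of Korhonen [12] and of Kluk and Nederlof [11] grow with the treewidth or pathwidth, and their problems have programs of linear size when the width is fixed. Our bound is exponential in the number of arcs, although $N_p$ has indegree at most two and pathwidth at most three.

Section 2 contains the lower bound and Section 3 the quadratic algorithm. In Section 4 we analyse the linear approximation method. Section 5 determines for which layer sizes and arc lengths (P) remains tractable, and Section 6 concludes.

## 2. A lower bound for dynamic programming schemes

Let $Q_i$ be the total demand of layers $i,\dots,p$. Every flow sends an amount $t\in I_i:=[q(a_i),\,Q_i-q(b_i)]$ into $a_i$ and the amount $\bar t=Q_i-t$ into $b_i$.

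In a layer $i\ge2$ a tree has one of four patterns. It is *parallel* if the parents of $a_i,b_i$ are $a_{i-1},b_{i-1}$ in this order, and *crossed* if they are $b_{i-1},a_{i-1}$. In the two remaining patterns, the *forks*, both vertices have the same parent. Write $f_{ab}$ for the cost function of $(a_{i-1},b_i)$, and similarly for the other three arcs. For a function $\varphi$ on $I_{i-1}$ and $d=q(a_{i-1})$ put

$$
\begin{aligned}
\Phi_a&=f_{aa}(t)+f_{ab}(\bar t)+\varphi(d+Q_i), &
\Phi_\parallel&=f_{aa}(t)+f_{bb}(\bar t)+\varphi(d+t),\\
\Phi_b&=f_{ba}(t)+f_{bb}(\bar t)+\varphi(d), &
\Phi_\times&=f_{ba}(t)+f_{ab}(\bar t)+\varphi(d+\bar t),
\end{aligned}
$$

and let $(A_i\varphi)(t)$ be the minimum of these four numbers. If $\varphi$ is concave, so is $A_i\varphi$. Written layer by layer, the exact recursion of [3] is

$$
h_1(t)=f_{(v_0,a_1)}(t)+f_{(v_0,b_1)}(Q_1-t),\qquad h_i=A_ih_{i-1}, \tag{1}
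$$

and the optimal value is $h_p(q(a_p))$.

Now fix the demands and consider fixed charge costs. A *pure dynamic program* is a circuit of binary $\min$ and $+$ gates which returns the optimal value for all nonnegative integer vectors $\alpha,\beta$. Its inputs may be any functions

$$
\alpha\cdot x+\beta\cdot y+c\qquad(x\in\mathbb R^E,\ y\in\mathbb Z^E,\ c\in\mathbb R).
$$

In particular, the cost of any arc at any given flow value is an admissible input. The circuit may depend on the demands in any way, so it may use any states and any order of decisions. It cannot branch on the costs or apply other operations to intermediate results.

We call the demands *generic* if $\sum_vc_vq(v)\ne0$ for every nonzero $c\in\{-2,\dots,2\}^n$. Generic demands are positive. The demands $q(v_j)=3^j$ are generic, and so are, with probability one, independent demands drawn uniformly from an interval.

**THEOREM 2.1.** *Let $p\ge2$. For generic demands, every pure dynamic program for $N_p$ has at least $2^{p-2}-1$ min gates. For all demands, recursion (1) gives a pure dynamic program with fewer than $9\cdot2^{p-1}$ min gates and $O(2^p)$ gates in all.*

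The proof needs two lemmas. Let $y^T$ be the incidence vector of a tree $T$, and let $z^T=(x^T,y^T)$. Let $\mathcal T$ be the set of trees which have no fork and an even number of crossed layers. Thus $|\mathcal T|=2^{p-2}$.

**LEMMA 2.2.** *Let the demands be generic and let $T,T'\in\mathcal T$, not necessarily distinct. If trees $S,S'$ satisfy $z^S+z^{S'}=z^T+z^{T'}$, then $S=T$ or $S=T'$.*

*Proof.* Fix an arc $e$. Let $c_v$ be the number of trees among $S,S'$ whose path from $v_0$ to $v$ uses $e$, minus the corresponding number for $T,T'$. Then $\sum_vc_vq(v)=0$, so $c=0$. Hence:

$(*)$ For each $v$, the two paths to $v$ in $S,S'$ together use the same arcs as the two paths to $v$ in $T,T'$.

Let $J$ be the set of layers in which the patterns of $T$ and $T'$ differ. Outside $J$ all four trees agree, since $y^S+y^{S'}=y^T+y^{T'}$. If $J$ is empty we are done. Otherwise $|J|\ge2$ by parity.

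Let $i<j$ be consecutive members of $J$, and let $v,v'$ be the vertices of layer $j$. Let the paths to $v$ and $v'$ in $T$ enter layer $i$ by the arcs $(w,u)$ and $(w',u')$. As $T$ has no fork, $u\ne u'$ and $w\ne w'$. The tree $T'$ differs from $T$ in layers $j$ and $i$ and nowhere in between. Its paths to $v$ and $v'$ therefore enter layer $i$ by $(w,u')$ and $(w',u)$.

By $(*)$, the path to $v$ in $S$ passes through $w$, and the path to $v'$ passes through $w'$. Thus $S$ has no fork in layer $j$, and it agrees there with $T$ or with $T'$. If it agrees with $T$, these paths pass through $u$ and $u'$, respectively. Then $S$ contains $(w,u)$ and $(w',u')$ and agrees with $T$ in layer $i$ as well. The same holds for $T'$. Applying this to all consecutive pairs in $J$ proves the lemma. □

Consider a circuit whose inputs have no constant terms. Let an input *produce* the set $\{(x,y)\}$. Let a min gate produce the union, and a $+$ gate the Minkowski sum, of the sets produced by its two arguments. If the output produces $F$, the circuit computes $\min_{z\in F}(\alpha,\beta)\cdot z$. The next lemma is a version of the gate elimination argument of Schnorr [14]; see also Jukna [9].

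**LEMMA 2.3.** *Let the output produce $F$, and let $Z\subseteq F$. Suppose that $z+z'=u+u'$ with $z,z'\in Z$ and $u,u'\in F$ always implies $u\in\{z,z'\}$. Then the circuit has at least $|Z|-1$ min gates.*

*Proof.* We use induction on the number of min gates. If there is none, then $|F|=1$. Otherwise take a min gate which no other min gate precedes. It produces a set $\{c,d\}$. Replacing the gate by the input $c$ or by the input $d$ gives circuits which produce sets $F_c,F_d\subseteq F$. The hypothesis is inherited by $Z\cap F_c$ and $Z\cap F_d$, so it suffices to show that one of the replacements loses at most one element of $Z$.

This is clear if $c=d$ or $Z\subseteq F_d$. Otherwise fix $z'\in Z\setminus F_d$ and consider any $z\in Z\setminus F_c$. Unfold the circuit into a formula. A derivation of $z$ chooses $d$ at some copy of our gate, and changing this one choice shows $z+c-d\in F$. Likewise $z'+d-c\in F$. These two vectors have the sum $z+z'$, so the hypothesis gives $z+c-d=z'$. Hence $z$ is uniquely determined. □

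*Proof of Theorem 2.1.* Apply a given program to $\lambda(\alpha,\beta)$, divide by $\lambda$, and let the integer $\lambda$ tend to infinity. This shows that the program remains correct when all constant terms are deleted. Let $F$ be the set it then produces. Every tree arc carries positive flow, so by homogeneity and continuity

$$
\min_{z\in F}(\alpha,\beta)\cdot z=\min_T(\alpha,\beta)\cdot z^T\qquad\text{for all real }\alpha,\beta\ge0. \tag{2}
$$

Note also that $\sum_ex^T(e)=\sum_iQ_i$ is the same for all trees.

We first show that $z^T\in F$ for every tree $T$. At $\alpha=\mathbf 1$, $\beta=2\cdot\mathbf 1-y^T$, the tree $T$ is the only optimal one. Near this point the function (2) is therefore linear with gradient $z^T$. A vector of $F$ which attains the minimum at this point is a supergradient, and so equals $z^T$.

Next let $u=(x,y)$ and $u'=(x',y')$ lie in $F$, with $u+u'=z^T+z^{T'}$ and $T,T'\in\mathcal T$. Put $\alpha=0$ in (2). Unit vectors $\beta$ give $y\ge0$. The incidence vector of the arcs entering a vertex $v\neq v_0$ shows that $y$ has sum at least one on these arcs. The same holds for $y'$, and the two sums add up to two. By integrality, $y=y^S$ and $y'=y^{S'}$ for some trees $S,S'$.

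Now let $\alpha$ be the unit vector of an arc $e$, and let $\beta=Q(\mathbf 1-y^S)$. Every tree other than $S$ costs at least $Q\ge x^S(e)$, so (2) gives $x(e)\ge x^S(e)$. Similarly $x'\ge x^{S'}$. Comparing coordinate sums, we obtain $u=z^S$ and $u'=z^{S'}$. By Lemma 2.2, the set $Z=\{z^T:T\in\mathcal T\}$ satisfies the hypothesis of Lemma 2.3. This proves the lower bound.

For the upper bound, let $m_i$ be the number of different arguments at which (1) needs $h_i$. Each fork leads to a single argument. Hence $m_p=1$ and $m_{i-1}\le2m_i+2$, so $m_i<3\cdot2^{p-i}$. For $i\ge2$ each value takes three min gates and a bounded number of additions. Summation gives the claim. □

One might hope to escape Theorem 2.1 by storing the functions $h_i$ as lists of linear pieces, since such lists do depend on the costs. The following example rules this out.

**THEOREM 2.4.** *For $p\ge3$ there are integer demands and integer fixed charge costs on $N_p$, with $O(p^2)$ bits each, for which $h_{p-1}$ has at least $2^{p-2}$ linear pieces.*

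*Proof.* Put $q(a_i)=0$, $q(b_i)=2^{i-1}$, $m=p-1$ and $K=2^{p+3}>8Q$. The arcs leaving $v_0$ are free. For $i\ge2$, each arc leaving $a_{i-1}$ costs $K^iQ_i$ if it is used, and each arc leaving $b_{i-1}$ costs $2K^ix$.

Given signs $\varepsilon_2,\dots,\varepsilon_m$, let $T$ be the tree on the first $m$ layers which is parallel in layer $i$ if $\varepsilon_i=1$ and crossed if $\varepsilon_i=-1$. Define

$$
\delta_1=\tfrac12,\qquad \delta_i=\varepsilon_i(\delta_{i-1}+2^{i-2}).
$$

By induction $\delta_i\in\mathbb Z+\frac12$ and $|\delta_i|<2^{i-1}$, so $\varepsilon_i\delta_i\ge\frac12$ for $i\geq2$. The point $t=(Q_m+\delta_m)/2$ lies in the interior of $I_m$. For this $t$, the flows of $T$ into $a_i$ and $b_i$ are $(Q_i\pm\delta_i)/2>0$. For $i\ge2$ the larger one comes from $a_{i-1}$, and $T$ pays $K^i(2Q_i-\varepsilon_i\delta_i)\le2QK^i$ for the arcs entering layer $i$.

Take another tree, and let $i$ be the last layer in which it differs from $T$. It has the same flows into $a_i$ and $b_i$, and every changed parent in this layer costs it an additional $K^i|\delta_i|\ge K^i/2$. In all earlier layers together, $T$ pays at most $4QK^{i-1}<K^i/2$. So $T$ is the only optimal tree at $t$.

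The cost of each tree is affine on the interior of $I_m$. Near $t$, the function $h_m$ therefore has the slope of $T$, namely

$$
-2\sum_{i=2}^mK^i\varepsilon_i\varepsilon_{i+1}\cdots\varepsilon_m .
$$

These slopes are different for the $2^{p-2}$ choices of signs. □

## 3. A quadratic algorithm

We return to arbitrary concave costs and arbitrary nonnegative demands, and prove the following theorem.

**THEOREM 3.1.** *(i) Problem (P) on $N_p$ can be solved in $O(n^2)$ steps with at most $n^2$ cost evaluations.*

*(ii) Suppose that an algorithm has access to the costs only through evaluations and returns the optimal value of every instance on $N_p$ with probability at least $2/3$. Then it needs at least $p(p-1)/12$ evaluations in the worst case.*

The number of states in (1) doubles because both $\Phi_\parallel$ and $\Phi_\times$ are pursued. It turns out that one of them can be discarded without any knowledge of the earlier layers. For $i\ge2$ and $t\in I_i$ define

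$$
\kappa_i(t)=\bar t\,\bigl(f_{aa}(t)-f_{ba}(t)\bigr)-t\,\bigl(f_{ab}(\bar t)-f_{bb}(\bar t)\bigr).
$$

For $t,\bar t>0$, the sign of $\kappa_i(t)$ tells which of the two patterns has the smaller sum of average costs $f_e(x)/x$.

**LEMMA 3.2.** *Let $\varphi$ be concave. If $\kappa_i(t)\ge0$, then $\Phi_\parallel\ge\min(\Phi_a,\Phi_b)$. If $\kappa_i(t)\le0$, then $\Phi_\times\ge\min(\Phi_a,\Phi_b)$.*

*Proof.* If $Q_i=0$, all four numbers agree. Otherwise concavity gives

$$
Q_i\varphi(d+t)\ge t\varphi(d+Q_i)+\bar t\varphi(d),
$$

and the same inequality holds with $t$ and $\bar t$ exchanged. Collecting the arc costs and using $Q_i=t+\bar t$, we get

$$
Q_i\Phi_\parallel-t\,\Phi_a-\bar t\,\Phi_b\ge\kappa_i(t),\qquad
Q_i\Phi_\times-\bar t\,\Phi_a-t\,\Phi_b\ge-\kappa_i(t).
$$

Both claims follow. □

A *partial tree of level $i$* is a choice of patterns for the layers $i+1,\dots,p$. It determines the flow $t$ into $a_i$ and the cost $g$ of the arcs entering these layers. The algorithm keeps a set $R_i$ of partial trees of each level. Forks play the role of the regeneration points of Wagner and Whitin [16].

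**Comparison Method.**

**Initialization.** $R_p$ consists of the empty partial tree, with $t=q(a_p)$ and $g=0$.

**Layer $i$**, for $i=p,p-1,\dots,2$:

- **Step 1.** Extend each member of $R_i$ by the crossed pattern if $\kappa_i(t)\ge0$, and by the parallel pattern otherwise.
- **Step 2.** For each of the two forks, find a cheapest extension of a member of $R_i$ by this fork.
- **Step 3.** Let $R_{i-1}$ consist of the extensions found in Steps 1 and 2.

**Termination.** Return a member of $R_1$ which minimizes $g+h_1(t)$.

**LEMMA 3.3.** *We have $|R_i|\le2(p-i)+1$. For every concave $\varphi$ on $I_i$, the minimum of $g+\varphi(t)$ over all partial trees of level $i$ is attained in $R_i$.*

*Proof.* The bound follows from $|R_{i-1}|\le|R_i|+2$. The second claim is trivial for level $p$. Assume it for level $i$, and let $\varphi$ be concave on $I_{i-1}$.

The minimum of $g+\varphi(t)$ over level $i-1$ equals the minimum of $g+(A_i\varphi)(t)$ over level $i$. As $A_i\varphi$ is concave, the latter is attained by a member of $R_i$. By Lemma 3.2, a best extension of this member is found among the two forks and the extension of Step 1. All extensions by the same fork have the same flow into $a_{i-1}$, so the one kept in Step 2 is at least as good as the others. □

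For the lower bound, let $D$ be a positive integer. Let $\omega_D$ interpolate $2Dx-x^2$ linearly at $0,1,\dots,D$ and be constant beyond $D$. For an integer $1\le m<D$, we make a *dent* at $m$ by lowering the value at $m$ by one and interpolating again. The slopes $2D-2m\pm1$ next to $m$ both become $2D-2m$. So the function stays concave and nonnegative, and it changes only on $(m-1,m+1)$.

**LEMMA 3.4.** *Suppose that an instance admits $\nu$ different dents, each of which changes the optimal value when made alone. Let an algorithm access the costs only by evaluation and return the optimal value with probability at least $2/3$ on each of these $\nu+1$ instances. Then it needs at least $\nu/6$ evaluations in the worst case.*

*Proof.* Run the algorithm with the same random choices on the original instance and on a dented one. The outputs differ with probability at least $1/3$. They can differ only if the first run evaluates the arc concerned inside the dent. Hence the first run meets at least $\nu/3$ dents in expectation. One evaluation meets at most two. □

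*Proof of Theorem 3.1.* (i) The method is correct by Lemma 3.3 with $\varphi=h_1$. It keeps $\sum_i|R_i|\le p^2$ partial trees, each stored by $t$, $g$, its newest pattern and a pointer to its predecessor. Each takes at most four evaluations and a bounded number of further steps.

(ii) We use a lot sizing instance. Put $q(a_i)=1$ and $q(b_i)=0$, and write $b_0=v_0$. The arcs $(b_{i-1},b_i)$ are free, and the arcs $(b_{i-1},a_i)$ cost $\omega_p(x)$. The arcs $(a_{i-1},a_i)$ cost $2x$, and the arcs $(a_{i-1},b_i)$ cost $2p^2x$.

A tree flow which uses an arc of the last kind costs at least $2p^2$. Every other tree flow divides $a_1,\dots,a_p$ into blocks of consecutive vertices, each supplied through its first vertex. A block of length $m$ costs

$$
2pm-m^2+m(m-1)=(2p-1)m .
$$

Thus all divisions into blocks are optimal. For $1\le m\le p-i$, a dent at $m$ on the arc $(b_{i-1},a_i)$ therefore lowers the optimal value. Apply Lemma 3.4 with $\nu=p(p-1)/2$. □

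## 4. Convergence rate of the linear approximation method

We recall the method of [3, Section 3], which has one stage for each vertex. Let $C_\ell$ be the set of vertices among $v_0,\dots,v_\ell$ with an arc to a vertex of index greater than $\ell$. A *state* of stage $\ell$ is a vector $s\in\mathbb R_+^{C_\ell}$ of additional demands, taken to be zero outside $C_\ell$. For an arc $e=(u,v_\ell)$, let $s^e$ arise from $s$ by adding $q(v_\ell)+s(v_\ell)$ to the coordinate $u$ and deleting the coordinate $v_\ell$. Put

$$
(B_\ell H)(s)=\min_{e=(u,v_\ell)}\bigl\{f_e(q(v_\ell)+s(v_\ell))+H(s^e)\bigr\}.
$$

The operator $B_\ell$ is monotone and preserves concavity.

The method starts from $H_\ell^1\equiv0$ and keeps $H_0^k\equiv0$. Iteration $k$ begins with the empty state $s_n^k$ and computes

$$
\gamma_\ell^k=(B_\ell H_{\ell-1}^k)(s_\ell^k),\qquad \ell=n,\dots,1,
$$

where a minimizing arc determines $s_{\ell-1}^k$. The chosen arcs form a tree, whose cost we denote by $c^k$. For $1\le\ell<n$, the new approximation $H_\ell^{k+1}$ is the least concave function above $H_\ell^k$ whose value at $s_\ell^k$ is at least $\gamma_\ell^k$. The method stops when the best flow found so far costs at most $\gamma_n^k+\rho$. The optional local search of [3] can only make it stop earlier.

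**THEOREM 4.1.** *Let the demands on $N_p$ be integers with $Q\ge1$, let $\Gamma=\sum_ef_e(Q)$, and let $0<\rho\le\Gamma$. However ties between minimizing arcs are broken, the linear approximation method stops after*

$$
O\bigl(n^4\log(2Q)\log(2\Gamma/\rho)\bigr)
$$

*iterations.*

We need two lemmas. A *partial solution of stage $\ell$* is a choice of parents for $v_{\ell+1},\dots,v_n$. It has a state $s$ and a cost $g$. The partial solution chosen in iteration $k$ has the state $s_\ell^k$, and we denote its cost by $g_\ell^k$. For $1\le\ell<n$ put $\pi_\ell^k=\gamma_\ell^k-H_\ell^k(s_\ell^k)$. Let $c^*$ be the optimal value.

**LEMMA 4.2.** *(i) Every partial solution $(s,g)$ of a stage $\ell<n$ satisfies $\gamma_n^k\le g+H_\ell^k(s)$. In particular, $\gamma_n^k\le c^*$.*

*(ii) The numbers $\pi_\ell^k$ are nonnegative and have the sum $c^k-\gamma_n^k$. Moreover, $g_\ell^k+\gamma_\ell^k\le c^k$.*

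*Proof.* We claim that $H_\ell^k\le B_\ell H_{\ell-1}^k$ for $1\le\ell<n$. This is clear for $k=1$. If it holds for $k$, then $B_\ell H_{\ell-1}^k$ is a concave function above $H_\ell^k$ with the value $\gamma_\ell^k$ at $s_\ell^k$. Hence

$$
H_\ell^{k+1}\le B_\ell H_{\ell-1}^k\le B_\ell H_{\ell-1}^{k+1}.
$$

Applying the claim along the stages of a partial solution gives (i), and the case $\ell=0$ gives $\gamma_n^k\le c^*$.

The claim also yields $\pi_\ell^k\ge0$. By downward induction on $\ell$,

$$
g_\ell^k+\gamma_\ell^k=\gamma_n^k+\sum_{m=\ell}^{n-1}\pi_m^k .
$$

For $\ell=1$ the left-hand side is $c^k$. This proves (ii). □

**LEMMA 4.3.** *For each stage $1\le\ell<n$ there are at most $2n$ pairs $(s',g'),(s'',g'')$ of partial solutions, called chords, with the following property. For every partial solution $(s,g)$ of this stage there are a chord and a number $\lambda\in\{0,1\}\cup[1/Q,\,1-1/Q]$ such that*

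$$
s=(1-\lambda)s'+\lambda s'',\qquad g\ge(1-\lambda)g'+\lambda g''.
$$

*Proof.* For $\ell=2i$, the partial solutions are the partial trees of level $i$, and the state is an affine function of $t$. Each vertex of the lower convex hull of the points $(t,g)$ is the only point minimizing $g+\mu t$ for some $\mu$. By Lemma 3.3 it comes from $R_i$. Take consecutive vertices as chords, or one degenerate chord if there is only one vertex.

For $\ell=2i-1$, a partial solution consists of a partial tree of level $i$ and an arc $e$ entering $b_i$. For fixed $e$ the state is again affine in $t$, and the cost is $g+f_e(Q_i-t)$. The function $f_e(Q_i-t)+\mu t$ is concave, so the same argument applies to each of the at most two arcs $e$.

The count follows from $|R_i|<n$. The restriction on $\lambda$ holds because all values $t$ are integers in $[0,Q]$. □

*Proof of Theorem 4.1.* In every iteration but the last we have $\rho<c^k-\gamma_n^k\le\Gamma$. It therefore suffices to show that, for each $\varepsilon>0$, only $O(n^4\log(2Q))$ iterations satisfy

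$$
\varepsilon<c^k-\gamma_n^k\le2\varepsilon. \tag{3}
$$

Let $k_0$ be the first of them and put $L=\gamma_n^{k_0}$. Then $L\ge c^*-2\varepsilon$, and every iteration with (3) has $c^k\le c^*+2\varepsilon\le L+4\varepsilon$.

For a chord of stage $\ell$ and $0\le\lambda\le1$ define

$$
\psi^k(\lambda)=(1-\lambda)g'+\lambda g''+H_\ell^k\bigl((1-\lambda)s'+\lambda s''\bigr)-L .
$$

This function is concave in $\lambda$ and nondecreasing in $k$. For $k\ge k_0$ it is nonnegative at $0$ and $1$ by Lemma 4.2(i), and hence everywhere.

To each iteration with (3) we assign a stage with $\pi_\ell^k\ge\varepsilon/n$, which exists by Lemma 4.2(ii). We also assign to it the chord and the number $\lambda^k$ which Lemma 4.3 provides for $(s_\ell^k,g_\ell^k)$. Put $\eta_k=\psi^k(\lambda^k)\ge0$. The update rule and Lemma 4.2(ii) give

$$
\eta_k+\frac{\varepsilon}{n}\le\psi^{k+1}(\lambda^k),\qquad
\eta_k+\frac{\varepsilon}{n}\le g_\ell^k+\gamma_\ell^k-L\le4\varepsilon. \tag{4}
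$$

Let $\theta=1/(8n)$. Divide $[1/Q,\,1-1/Q]$ into cells on which both $\lfloor\log_{1+\theta}\lambda\rfloor$ and $\lfloor\log_{1+\theta}(1-\lambda)\rfloor$ are constant, and add the cells $\{0\}$ and $\{1\}$. Both expressions are monotone in $\lambda$, so there are $O(n\log(2Q))$ cells.

A nonnegative concave function $\psi$ on $[0,1]$ satisfies $\psi(\lambda')\ge\frac{\lambda'}{\lambda}\psi(\lambda)$ for $\lambda'<\lambda$, and $\psi(\lambda')\ge\frac{1-\lambda'}{1-\lambda}\psi(\lambda)$ for $\lambda'>\lambda$. Thus $\psi(\lambda')\ge(1-\theta)\psi(\lambda)$ whenever $\lambda$ and $\lambda'$ lie in the same cell.

If two iterations $k<k'$ have the same stage, chord and cell, then (4) yields

$$
\eta_{k'}\ge\psi^{k+1}(\lambda^{k'})\ge(1-\theta)\Bigl(\eta_k+\frac\varepsilon n\Bigr)\ge\eta_k+\frac\varepsilon n-4\theta\varepsilon=\eta_k+\frac{\varepsilon}{2n}.
$$

All $\eta_k$ lie in $[0,4\varepsilon]$, so at most $8n+1$ iterations share a stage, a chord and a cell. Multiplying by the numbers of stages, chords and cells completes the proof. □

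For integer demands and integer fixed charge data, the choice $\rho=1/2$ yields an optimal flow, after a number of iterations polynomial in the input length. This applies to the demands $3^j$, for which Theorem 2.1 holds, and to the instances of Theorem 2.4. We make no claim about the length of the numbers which the method generates.

## 5. Wider layers and longer arcs

The first two test classes of [3] also contain networks with more vertices per layer and with arcs that skip layers. Let $\mathcal L(r,h)$ be the class of networks in which the source forms layer $0$, every other layer has between $1$ and $r$ vertices, and every arc leads forward by between $1$ and $h$ layers.

**THEOREM 5.1.** *(i) If $rh\le2$, then (P) can be solved on $\mathcal L(r,h)$ in $O(n^2)$ steps.*

*(ii) If $rh\ge3$, then (P) is NP-hard on $\mathcal L(r,h)$ for fixed charge costs. For general concave costs given by evaluation, finding the optimal value with probability $2/3$ requires $2^{\Omega(n)}$ evaluations in the worst case.*

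*Proof.* (i) In a network of $\mathcal L(1,2)$, each layer is skipped by at most one arc. Subdivide these arcs by vertices of demand zero, leaving the cost on one half. This gives a network of $\mathcal L(2,1)$. Any network of $\mathcal L(2,1)$ can be completed to some $N_p$ by vertices of demand zero and arcs whose fixed charge exceeds $\sum_ef_e(Q)$. Now apply Theorem 3.1.

(ii) We build the square of a subset sum from linear terms, a device familiar from half-products [2]. Let $d_1,\dots,d_k$ be positive integers with sum $D$, and put $W=8kD$ and $M=4WD$. Take the vertices

$$
v_0,\ a_0,b_0,\ u_1,a_1,b_1,\ \dots,\ u_k,a_k,b_k
$$

with $q(u_j)=d_j$, $q(a_k)=W$ and no other demands. For $1\le j\le k$ the arcs are as follows.

| Arc | Cost for $x>0$ |
|---|---|
| $(a_{j-1},u_j)$ | $M+2d_jx$ |
| $(b_{j-1},u_j)$ | $(2W+d_j)x$ |
| $(a_{j-1},a_j)$ | $M$ |
| $(u_j,a_j)$, $(b_{j-1},b_j)$, $(v_0,a_0)$ | $0$ |
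| $(v_0,b_0)$ | $f(x)$ |

The cost function $f$ will be chosen below, with $f(D)\le2D^2$.

With one vertex per layer, in the listed order, the network lies in $\mathcal L(1,3)$. With the layers $\{a_0,b_0\},\{u_1\},\{a_1,b_1\},\dots$ it lies in $\mathcal L(2,2)$. Subdividing the arcs which then skip a layer puts it into $\mathcal L(3,1)$. Every class with $rh\ge3$ contains one of these three, and always $n\le5k+2$.

Call an index $j$ *regular* for a tree if the parents of $u_j,a_j$ are either $b_{j-1},a_{j-1}$ or $a_{j-1},u_j$. Put $\zeta_j=0$ in the first case and $\zeta_j=1$ in the second. If all indices after $j$ are regular, the flow into $a_j$ is $W+\sigma_j$, where $\sigma_j=\sum_{i>j}d_i\zeta_i$. If $j$ is regular too, then in both cases the arcs entering $u_j$ and $a_j$ together cost

$$
M+2Wd_j+d_j^2+\sigma_{j-1}^2-\sigma_j^2 .
$$

A tree with only regular indices therefore costs

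$$
C+\sigma_0^2+f(D-\sigma_0),\qquad\text{where } C=kM+2WD+\sum_jd_j^2. \tag{5}
$$

This is at most $kM+2WD+4D^2<W^2$.

No other tree is optimal. To see this, let $j$ be its last irregular index. If the parents of $u_j,a_j$ are $b_{j-1},u_j$, then the arc $(b_{j-1},u_j)$ alone costs more than $2W^2$. Otherwise both parents are $a_{j-1}$. Making $u_j$ the parent of $a_j$ then saves $M$ and adds only $2d_j(W+\sigma_j)\le2D(W+D)<M$.

Given an integer $0\le\tau\le D$, choose $f(x)=2\tau x$. Then (5) equals

$$
C+2\tau D-\tau^2+(\sigma_0-\tau)^2 .
$$

The optimal value thus decides whether some subset of the $d_j$ has the sum $\tau$, which is an NP-complete problem [5].

Finally, choose $d_j=2^{j-1}$ and $f=\omega_D$. Then (5) equals $C+D^2$ for every $\zeta$, and $D-\sigma_0$ takes all values $0,\dots,D$. Each of the $2^k-2$ dents of $f$ lowers the optimal value, so Lemma 3.4 gives the bound $(2^k-2)/6$. □

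## 6. Conclusions

On networks with two vertices per layer and generic demands, the exact recursion of [3] is optimal among pure dynamic programs up to a constant factor, and its size is exponential. The linear approximations escape this bound because their trial states depend on the costs and concavity bounds the states in between. The comparison method uses the same fact directly. On the largest network of [3], with $p=551$, it needs at most $1102^2\approx1.2\cdot10^6$ cost evaluations. The run reported there solved more than $8\cdot10^6$ linear programs. By Theorem 5.1, no polynomial algorithm exists for all networks with three vertices per layer unless P $=$ NP.

We have not tried to optimize the exponent in Theorem 4.1, and we do not know whether the number of iterations on $N_p$ is bounded by a polynomial in $n$ alone. We also do not know whether the convex hull of the vectors $z^T$ has a linear programming formulation of polynomial size. For generic demands, Theorem 2.1 shows that the usual construction from a pure dynamic program cannot provide one.
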